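# Kruskal-Type Uniqueness Conditions for PARALIND Decompositions with Rank-Deficient Component Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegeman and Lam gave a sufficient condition for the uniqueness of a PARALIND component matrix when all three component matrices and all three core unfoldings have full column rank. We keep the assumption on the core and replace the one on the component matrices by a deterministic Kruskal-type inequality. Its constants depend on the ranks and supports of the core slices and on the lengths of the linear relations among the core fibers. The inequality is automatic under full column rank. For large cores with bounded constants, it allows all three component matrices to be rank deficient. Under the inequality, every alternative decomposition comes from a symmetry of the core, which yields a necessary and sufficient uniqueness condition. The core itself is identified, up to changes of basis, among cores of no greater size with the same bounds on slice ranks and relation lengths. For this last statement, our threshold cannot be lowered by any constant factor.

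**Key words.** PARALIND, CONFAC, tensor decomposition, uniqueness, Kruskal rank

**AMS subject classifications.** 15A69, 62H25

## 1. Introduction

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, and transposes and orthogonal complements involve no conjugation. A Candecomp/Parafac (CP) decomposition $(A,B,C)$ writes an $I\times J\times K$ tensor as $\sum_{r=1}^R a_r\circ b_r\circ c_r$. The k-rank $k_A$ is the largest $k$ such that any $k$ columns of $A$ are linearly independent. By Kruskal's theorem [10], the terms are unique if
$$k_A+k_B+k_C\ge 2R+2. \tag{1.1}$$
Derksen [4] showed that (1.1) is sharp. Weaker conditions that use more than the k-ranks are due to Domanov and De Lathauwer [6] and to Lovitz and Petrov [11]. Sivan [12] recently made the latter condition algorithmic.

A PARALIND decomposition (Bro et al. [2]) is a CP decomposition $(A\Psi,B\Phi,C\Omega)$ with fixed constraint matrices $\Psi,\Phi,\Omega$. The component matrices $A,B,C$ now have $R_1,R_2,R_3$ columns. If the columns of the constraint matrices are standard unit vectors, the model is known as CONFAC [1]. The tensor equals
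$$(A,B,C)\cdot\mathcal G=\sum_{i,j,k}g_{ijk}\,a_i\circ b_j\circ c_k,\qquad \mathcal G=\sum_{r=1}^R\psi_r\circ\phi_r\circ\omega_r. \tag{1.2}$$
The core $\mathcal G$ has the unfoldings
$$G_1=(\Phi\odot\Omega)\Psi^T,\qquad G_2=(\Omega\odot\Psi)\Phi^T,\qquad G_3=(\Psi\odot\Phi)\Omega^T,$$
where $\odot$ is the Khatri–Rao product. The rows of $G_\mu$ are the mode-$\mu$ *fibers*. We call $\mathcal G$ *concise* if $G_1,G_2,G_3$ have full column rank.

Stegeman and de Almeida [13] gave a rank condition for the uniqueness of a component matrix that has full column rank. Stegeman and Lam [14] relaxed that condition when the core is concise and $A,B,C$ all have full column rank. These assumptions exclude, for instance, having fewer sensors than sources. A rank deficiency of $A$ can be absorbed into $\Psi$, but $\Psi$ then depends on the unknown $A$, and the uniqueness question changes.

Rank deficiency has been treated for special cores. These include block terms [3], [7] and sums of alternating terms [15]. The conditions of Guo et al. [9] allow proportional loadings in one mode, but need large k-ranks in the other two.

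In this paper, we give deterministic conditions that require neither full column rank nor a block structure of the core. For a concise core and component matrices satisfying condition (H) below, we determine all alternative decompositions and characterize uniqueness exactly. This contains the main theorem of [14]. As an illustration, consider
$$\sum_{i\in\mathbb Z/n\mathbb Z}\left(a_i\circ b_i\circ c_i+a_i\circ b_{i+1}\circ c_{i+3}\right),\qquad n\ge7. \tag{1.3}$$
With $B$ and $C$ of full column rank, the theorem of [14] gives uniqueness of $A$ if all its $n$ columns are independent. We need only that any 10 columns are independent. We can also let all three matrices have nullity proportional to $n$.

Section 2 states the results, and section 3 explains how to check their hypotheses. Section 4 contains applications and sharpness examples. Section 5 treats partial uniqueness, and section 6 is a discussion. The main proofs are in Appendices A and B.

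## 2. Uniqueness conditions for PARALIND

Let $w(\cdot)$ count the nonzero entries of a vector. A *monomial* matrix is a permutation matrix times a nonsingular diagonal matrix.

**Definition 2.1.** An *alternative* to $(A,B,C)$ is a triple with $(\bar A,\bar B,\bar C)\cdot\mathcal G=(A,B,C)\cdot\mathcal G$. The matrix $A$ is *unique* if every alternative has $\bar A=AP$ with $P$ monomial. A *symmetry* of $\mathcal G$ is a triple of nonsingular matrices with $(S,T,U)\cdot\mathcal G=\mathcal G$.

Every symmetry gives an alternative $(AS,BT,CU)$. For a concise core and component matrices of full column rank, there are no others [14, Proposition 2.4].

### 2.1. Uniqueness conditions for one component matrix

Write
$$M(d)=\Phi\operatorname{diag}(\Psi^Td)\,\Omega^T,\qquad N_j=\operatorname{rank}M(e_j).$$

**Theorem 2.2** (Stegeman and Lam [14, Theorem 2.3]). *Let $\mathcal G$ be concise, and let $A,B,C$ have full column rank. Then $A$ is unique if, for every basis $d_1,\dots,d_{R_1}$ of $\mathbb F^{R_1}$,*
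$$\operatorname{rank}M(d_j)=N_j\ \text{ for all } j\quad\text{implies}\quad w(d_j)=1\ \text{ for all } j. \tag{2.1}$$

Our replacement for full column rank uses three parameters of the core.

**Definition 2.3.** Let $N,\Delta,\ell$ be positive integers. A core has *type* $(N,\Delta,\ell)$ if, in each of the three modes,

- (a) every slice has rank at most $N$;
- (b) every slice has at most $\Delta$ nonzero rows and at most $\Delta$ nonzero columns;
- (c) the left null space of the unfolding is spanned by vectors with at most $\ell$ nonzero entries.

We set
$$\kappa=\Delta(N\ell+1).$$

Every core has a type, and the diagonal core of CP has type $(1,1,1)$. Suppose a CONFAC model uses each column at least once and at most $p$ times, and no two terms share two columns. Then its nonzero fibers are unit vectors, so its core is concise and of type $(p,p,2)$, whatever its size.

Let $\nu_1,\nu_2,\nu_3$ be the nullities of $A,B,C$. Let $h_\mu(t)$ be the least number of columns of the $\mu$th component matrix that form a submatrix of nullity at least $t$, with $h_\mu(t)=\infty$ for $t>\nu_\mu$. These are the generalized Hamming weights [16] of the null space. The number $k_\mu=h_\mu(1)-1$ is the k-rank, except that $k_\mu=\infty$ under full column rank.

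**Condition (H).** For every nonzero triple $(t_1,t_2,t_3)$ of nonnegative integers, there are a mode $\mu$ and an integer $1\le t\le t_\mu$ such that
$$h_\mu(t)>\kappa\bigl(t+N(t_1+t_2+t_3-t_\mu)\bigr). \tag{2.2}$$

We show in section 3 that each of the following simpler conditions implies (H). Both hold when $A,B,C$ have full column rank.

- **(H1)** $\min(k_1,k_2,k_3)\ge\kappa(1+N\nu)$, where $\nu$ is the sum of the two smallest nullities.
- **(H2)** The columns of each component matrix can be split into $q=\kappa(2N+1)+1$ groups, possibly empty, such that deleting any one group leaves linearly independent columns.

Our extension of Theorem 2.2 is the following.

**Theorem 2.4.** *Let $\mathcal G$ be concise and of type $(N,\Delta,\ell)$, and let $A,B,C$ satisfy (H). The following are equivalent.*

*(i) $A$ is unique.*

*(ii) Every symmetry $(S,T,U)$ of $\mathcal G$ has $S$ monomial.*

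*(iii) If a basis $d_1,\dots,d_{R_1}$ of $\mathbb F^{R_1}$ satisfies*
$$\operatorname{rank}\sum_j M(d_j)\otimes Z_j=\operatorname{rank}\sum_j M(e_j)\otimes Z_j \tag{2.3}$$
*for all $R_1R_3\times R_3$ matrices $Z_1,\dots,Z_{R_1}$, then $w(d_j)=1$ for all $j$.*

*In particular, (2.1) implies that $A$ is unique.*

*Proof.* See Appendix A. □

The equivalence of (ii) and (iii) is an application of a theorem of Derksen, Klep, Makam, and Volčič [5]. The new part is their equivalence with (i) under (H). It rests on the next result, in which the competing decomposition may have other constraint matrices.

**Theorem 2.5.** *Let $\mathcal G$ be concise and of type $(N,\Delta,\ell)$, and let $A,B,C$ satisfy (H). Suppose*
$$(A,B,C)\cdot\mathcal G=(\bar A,\bar B,\bar C)\cdot\bar{\mathcal G},$$
*where $\bar{\mathcal G}$ has dimensions $\bar R_\mu\le R_\mu$ and satisfies (a) and (c) of Definition 2.3 with the same $N$ and $\ell$. Then $\bar R_\mu=R_\mu$ for all $\mu$, and there are nonsingular $S,T,U$ with*
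$$\bar A=AS,\qquad\bar B=BT,\qquad\bar C=CU,\qquad(S,T,U)\cdot\bar{\mathcal G}=\mathcal G. \tag{2.4}$$

*Proof.* See Appendix A. □

Condition (H1) allows one large nullity. The next theorem allows two, under an extra assumption on the core. Its assumption (iii) is modeled on condition $(\mathrm U_m)$ of [6].

**Theorem 2.6.** *Let $\mathcal G$ be concise and of type $(N,\Delta,\ell)$, and put $m=N\ell(1+6\Delta^2N^4\nu_1)$. Assume the following.*

*(i) Whenever $d_i\ne0$, the submatrix of $M(d)$ on the nonzero rows and columns of $M(e_i)$ has rank at least $N_i$.*

*(ii) $k_1\ge\kappa$ and $k_2,k_3\ge\Delta m$.*

*(iii) For every $d$, $\operatorname{rank}(BM(d)C^T)\le m$ implies $\operatorname{rank}M(d)\le m$.*

*Then every alternative equals $(AS,BT,CU)$ for a symmetry $(S,T,U)$, and the conclusions of Theorem 2.4 hold.*

*Proof.* See Appendix B. □

### 2.2. Comparison with CP uniqueness

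Theorem 2 of [11], applied to $(A\Psi,B\Phi,C\Omega)$, requires $\operatorname{rank}A+\operatorname{rank}B+\operatorname{rank}C\ge2R+2$. The compound matrix conditions of [6] for the first mode require $R-\operatorname{rank}A+2\le\min(\operatorname{rank}B,\operatorname{rank}C)$. Both requirements fail when $R\ge2\max_\mu R_\mu$. This includes every CONFAC model in which each column is used at least twice. Condition (H) has no such restriction.

For the diagonal core, the specialized results remain stronger. There (H1) reads $\min_\mu k_\mu\ge2+2\nu$, while $\min_\mu k_\mu\ge2+\nu$ suffices by [11].

## 3. How to check the conditions

We first show that (H1) implies (H). Say $\nu=\nu_2+\nu_3$. If some $t_\mu>\nu_\mu$, then (2.2) holds with $t=t_\mu$. Otherwise take $t=1$ and the first mode $\mu$ with $t_\mu>0$. Then $t_1+t_2+t_3-t_\mu\le\nu$, and (2.2) follows.

Under (H2), a set of columns with nullity at least $t$ contains at least $t$ columns of each group. Hence $h_\mu(t)\ge qt$, and (2.2) holds with $t=t_\mu=\max(t_1,t_2,t_3)$.

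Condition (H2) says that the dual of each column matroid has $q$ disjoint bases. It can therefore be tested with polynomially many rank computations by Edmonds' matroid partitioning method [8].

Assumption (i) of Theorem 2.6 holds if, for every $i$, no other mode-1 slice has a nonzero entry in the submatrix concerned. The assumptions on $B$ and $C$ hold for generic matrices once
$$J,K\ge\Delta(m+2s),\qquad s=\lceil\sqrt{R_1}\,\rceil. \tag{3.1}$$
Indeed, we then have $k_2,k_3\ge\Delta(m+2s)$. By Lemma A.1(i), $B$ and $C$ preserve the rank of $M(d)$ if it is at most $m+2s$. Now fix a complex $d$ for which the rank is larger. The pairs $(B,C)$ with $\operatorname{rank}(BM(d))\le m+s$ have codimension at least $s^2$. So do the remaining pairs with $\operatorname{rank}(BM(d)C^T)\le m$. Up to scaling, $d$ has $R_1-1<s^2$ parameters, so all exceptional pairs lie in a proper algebraic subset.

## 4. Examples of uniqueness and nonuniqueness

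Examples 1 and 2 apply the theorems. Example 3 shows that the thresholds are asymptotically exact for Theorem 2.5. Examples 4 and 5 limit possible improvements of Theorem 2.4.

*Example 1.* The core of (1.3) has type $(2,2,2)$, so $\kappa=10$. The matrix $M(d)$ has the entry $d_i$ at positions $(i,i)$ and $(i+1,i+3)$. Its submatrix on rows $i,i+1$ and columns $i,i+3$ is $d_iI_2$.

Suppose $\operatorname{rank}M(d)=2$ and $d_i\neq0$. Then columns $i$ and $i+3$ span the column space, so the nonzero rows lie in $\{i-2,i,i+1,i+3\}$. If $d_j\ne0$, this set contains $j$ and $j+1$. As $n\ge7$, this forces $j=i$. Thus (2.1) holds.

It follows that $A$ is unique if $\min_\mu k_\mu\ge10+20\nu$, and also if (H2) holds with 51 groups. When 51 divides $n$, the second case includes matrices with k-rank 50 and nullity $n/51$ in all three modes. Theorem 2.6 applies as well, and by (3.1) it allows $J$ and $K$ of order $\sqrt n+\nu_1$.

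Here $R=2n$, and $A\Psi,B\Phi,C\Omega$ all have k-rank 1. So (1.1), the Kruskal-type conditions of [9], and the CP conditions of section 2.2 all fail. The theorems of [13], [14] do not apply once $\nu_1>0$.

*Example 2.* Take a bipartite graph with no isolated vertices and maximum degree $p\ge2$. Consider $\sum a_{jk}\circ b_j\circ c_k$, summed over the edges $jk$. The type is $(p,p,2)$. Condition (2.1) fails, because two edges with a common vertex give a matrix $M(d)$ of rank 1. Nevertheless, under (H), *$A$ is unique if and only if no vertex has its neighborhood contained in that of another vertex.*

To see this, let $\mathcal E$ be the space of matrices supported on the edges. Symmetries correspond to pairs with $T\mathcal EU^T=\mathcal E$. If the neighborhood of $j'$ lies in that of $j$, then $T=I+e_je_{j'}^T$ and $U=I$ give a nonmonomial $S$. The other side of the graph is treated in the same way.

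If there is no such containment, then $Y\mathcal E\subseteq\mathcal E$ holds exactly for diagonal $Y$. Hence $T$ normalizes the diagonal matrices and is monomial. So is $U$, and therefore so is $S$.

*Example 3.* Fix $p\ge3$ and $\lambda\ge1$, and let $n=\lambda(2p+1)$. Take
$$\sum_{u=1}^n\sum_{j,k=1}^p a_{ujk}\circ b_{uj}\circ c_{uk}, \tag{4.1}$$
and add two copies, on new vectors, with the modes rotated cyclically. The core has type $(p,p,2)$, and hence type $(p,p,\lambda+2)$. Let the only relation among the columns of $A$ be $\sum_{u,j,k}a_{ujk}=0$, and impose the rotated relations on $B$ and $C$. Then $\nu_\mu=1$ and $k_\mu=np^2-1$ for all $\mu$.

We construct a second decomposition. Put $b'_{u1}=b_{u1}$ and $b'_{uj}=b_{uj}-b_{u1}$ for $j>1$, and define $c'_{uk}$ likewise. Then (4.1) keeps its form, with new vectors $a'_{ujk}$ and $a'_{u11}=\sum_{j,k}a_{ujk}$. These $n$ vectors sum to zero, so
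$$a'_{u11}=f^{(1)}_u-f^{(1)}_{u-1},\qquad f^{(1)}_0=f^{(1)}_n=0.$$
Replace the $n$ columns $a'_{u11}$ by $f_1^{(1)},\dots,f^{(1)}_{n-1}$ and one zero column. Do the same in the rotated copies. Finally, use the zero columns to add the terms
$$f^{(1)}_{\lambda s}\circ f^{(2)}_{\lambda(p+s)}\circ0,\qquad 0\circ f^{(2)}_{\lambda s}\circ f^{(3)}_{\lambda(p+s)},\qquad f^{(1)}_{\lambda(p+s)}\circ0\circ f^{(3)}_{\lambda s},\qquad s=1,\dots,p.$$
Neither the tensor nor the size of the core has changed.

In the new core $\bar{\mathcal G}$, the slice of a column $f^{(\mu)}_u$ has rank at most 3, and all other slices have rank at most $p$. In any mode, let $\varepsilon_u$ be the unit vector indexing $f^{(\mu)}_u$, with $\varepsilon_0=\varepsilon_n=0$. The fibers involving these coordinates are the $n$ differences $\varepsilon_u-\varepsilon_{u-1}$ and the vectors $\varepsilon_{\lambda},\varepsilon_{2\lambda},\dots,\varepsilon_{2p\lambda}$. Their relations are spanned by $2p+1$ telescoping sums, each involving at most $\lambda+2$ fibers. All other fibers are multiples of unit vectors. Thus $\bar{\mathcal G}$ satisfies (a) and (c).

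The unit vector $f$ indexing the zero column of $\bar A$ is a fiber. If (2.4) held, then $ASf=0$, and Lemma A.3 would give $0<w(Sf)\le p^2\le k_1$. This is impossible, so the conclusion of Theorem 2.5 fails. Yet the ratio of the k-ranks to the bound in (H1) is
$$\frac{\lambda(2p+1)p^2-1}{p\,(p(\lambda+2)+1)(2p+1)}\longrightarrow1\qquad(\lambda\to\infty).$$
The splitting in (H2) also exists with $np^2$ groups. So, for Theorem 2.5, neither threshold can be multiplied by a constant smaller than 1.

*Example 4.* Let $\Delta\ge2$, $\nu\ge1$, $\Psi=I$, and $\Phi=\Omega=I_{2\nu}\otimes[\mathbf 1\ e_2\ \cdots\ e_\Delta]$, where $\mathbf 1$ is the all-ones vector. The core has type $(2,\Delta,2)$. Condition (2.1) holds because $\operatorname{rank}M(d)=w(d)$.

Choose a generic $\nu$-dimensional subspace $\mathcal L\subset\mathbb F^{2\nu}$. Let $A$ have full column rank, $\ker B=\mathcal L\otimes\mathbf 1$, and $\ker C=\mathcal L^\perp\otimes\mathbf 1$. Then $B(I_{2\nu}\otimes\mathbf 1\mathbf 1^T)C^T=0$. Adding the same vector to the first column in each of the $2\nu$ blocks of $A$ leaves the tensor unchanged, so $A$ is not unique.

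Here $k_2=k_3=\Delta(\nu+1)-1$, while (H1) asks for $5\Delta(1+2\nu)$. So the dependence of (H1) on $\Delta$ and $\nu$ is correct within a factor 10, even for a fixed core.

*Example 5.* Let $n\ge16$ be even. For $t=1,\dots,n+1$, let $E_t=e_{\lceil t/2\rceil}e_{\lfloor t/2\rfloor+1}^T$. These are the successive positions of a square bidiagonal matrix. Define a core by $M(e_i)=E_i-E_{i+1}$ for $i=1,\dots,n$. It is concise and of type $(2,3,n+1)$. A rank-1 matrix $M(d)$ occupies at most two successive positions, and its entries sum to zero. Hence (2.1) holds.

Let $B=C=I$, and let $\sum_i a_i=0$ be the only relation in $A$. With $a_0=a_{n+1}=0$, the tensor is $\sum_t(a_t-a_{t-1})\circ E_t$. Put $\bar a_i=ia_i-\sum_{t<i}a_t$. Then $\bar a_0=\bar a_{n+1}=0$ and $\bar a_t-\bar a_{t-1}=t(a_t-a_{t-1})$. Solving successively along the bidiagonal gives diagonal $\bar B,\bar C$ with $\bar BE_t\bar C^T=E_t/t$. This is an alternative, and $\bar a_2=2a_2-a_1$ is proportional to no column of $A$.

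Thus a single relation can destroy the conclusion of Theorem 2.2, even when $k_1=R_1-1$. Since $k_1\ge\kappa/7$, the linear dependence on $\ell$ is necessary.

## 5. Partial uniqueness conditions for PARALIND

Partition the columns of $B$ into blocks $B_1,\dots,B_F$. Following [13], [14], call $B$ *partially unique* if every alternative satisfies $\bar B_f=B_{\pi(f)}S_f$ for some permutation $\pi$ and nonsingular matrices $S_f$.

**Theorem 5.1.** *Assume the hypotheses of Theorem 2.4 or of Theorem 2.6. If the second component matrix is partially unique when $A,B,C$ are replaced by identity matrices, then $B$ is partially unique. The converse holds if $k_2\ge\Delta(N+\beta)$, where $\beta$ is the largest block size.*

*Proof.* Partial uniqueness for identity matrices means that $T$ is block monomial in every symmetry. Every alternative has $\bar B=BT$ for some symmetry, which proves the first claim.

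Conversely, let $(S,T,U)$ be a symmetry, and let $BT=BP$ with $P$ block monomial. For a mode-2 fiber $f$, Lemma A.3 gives $w((T-P)f)\le\Delta N+\Delta\beta$. This vector lies in $\ker B$, so it is zero. The fibers span $\mathbb F^{R_2}$, and so $T=P$. □

Consequently, sufficient conditions proved under full column rank, such as [14, Theorem 5.2], remain valid under these hypotheses.

## 6. Discussion

For a concise core and under (H), rank deficiency creates no new alternatives. Uniqueness is then a property of the constraint matrices alone. The gain over Theorem 2.2 is largest for large cores of small type. When $\kappa\ge\max_\mu R_\mu$, condition (H) amounts to full column rank.

Three questions remain open. Example 3 uses two different cores, so the best dependence on $N$ for a fixed core is not determined. We do not claim that the value of $m$ in Theorem 2.6 is optimal. Finally, although (H2) can be checked efficiently, we give no efficient general test for Theorem 2.4(iii).

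## Appendix A: Proofs of Theorems 2.4 and 2.5

Let $g(x,y,z)=\sum g_{ijk}x_iy_jz_k$, and define $\bar g$ from $\bar{\mathcal G}$ in the same way. A dot marks a free index, so that $M(d)=g(d,\cdot,\cdot)$. Throughout, $\mathcal G$ is concise and of type $(N,\Delta,\ell)$. Each lemma also holds with the modes permuted.

**Lemma A.1.** *Let $Y=g(\cdot,y,\cdot)$.*

*(i) $Y$ has at most $\Delta\operatorname{rank}Y$ nonzero rows.*

*(ii) If the columns of $A$ indexed by the nonzero rows of $Y$ have nullity at least $t\ge1$, then $h_1(t)\le\Delta(\operatorname{rank}(AY)+t)$.*

*Proof.* Column $k$ of $Y$ lies in the column space of the slice $g(\cdot,\cdot,e_k)$, so it has at most $\Delta$ nonzero entries. Choosing a basis among the columns gives (i).

For (ii), let $r=\operatorname{rank}(AY)+t$. If $\operatorname{rank}Y\le r$, apply (i). Otherwise choose $r$ independent columns of $Y$. Their span is supported on at most $\Delta r$ coordinates, and it meets $\ker A$ in dimension at least $t$. □

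**Lemma A.2.** *Under (H), $BM(x)C^T=0$ implies $x=0$.*

*Proof.* Suppose $x\ne0$. By conciseness, $Y=M(x)$ has rank $r>0$. Put $t_2=r-\operatorname{rank}(BY)$ and $t_3=r-\operatorname{rank}(YC^T)$. Frobenius' inequality gives $\operatorname{rank}(BY)+\operatorname{rank}(YC^T)\le r$. Hence
$$\operatorname{rank}(BY)\le t_3,\qquad\operatorname{rank}(YC^T)\le t_2,\qquad t_2+t_3\ge r.$$
The column space of $Y$ meets $\ker B$ in dimension $t_2$. So Lemma A.1(ii) gives $h_2(t)\le\Delta(t_3+t)$ for $1\le t\le t_2$. Likewise $h_3(t)\le\Delta(t_2+t)$ for $1\le t\le t_3$. The triple $(0,t_2,t_3)$ therefore violates (H). □

**Lemma A.3.** *Let $(S,T,U)\cdot\bar{\mathcal G}=\mathcal G$ with $S,T,U$ nonsingular, and let $\bar{\mathcal G}$ satisfy (a). Then $w(Sf)\le\Delta N$ for every mode-1 fiber $f$ of $\bar{\mathcal G}$.*

*Proof.* For some $j$, the vector $Sf$ lies in the column space of $S\,\bar g(\cdot,e_j,\cdot)\,U^T=g(\cdot,T^{-T}e_j,\cdot)$. This matrix has rank at most $N$, so Lemma A.1(i) applies. □

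*Proof of Theorem 2.5.* As in Kruskal's argument [10], we compare ranks of slice combinations that are sparse in the competing decomposition. Before doing so, we enlarge the correspondence between the two decompositions as far as possible.

*Step 1: a maximal correspondence.* Call a triple of subspaces $L_\mu\subseteq\mathbb F^{R_\mu}\times\mathbb F^{\bar R_\mu}$ *matched* if
$$g(x,y,z)=\bar g(\bar x,\bar y,\bar z)\quad\text{for all }(x,\bar x)\in L_1,\ (y,\bar y)\in L_2,\ (z,\bar z)\in L_3. \tag{A.1}$$
The spaces $\{(A^Tu,\bar A^Tu)\}$, $\{(B^Tu,\bar B^Tu)\}$, $\{(C^Tu,\bar C^Tu)\}$ form a matched triple, since the two tensors are equal. Among the matched triples containing this one, fix one of largest total dimension.

Let $V_\mu$ and $\bar V_\mu$ be the two projections of $L_\mu$. Put $K_\mu=V_\mu^\perp$ and $t_\mu=\dim K_\mu$. Then $K_1\subseteq\ker A$, and similarly in the other modes.

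If $(x,0)\in L_1$, then $BM(x)C^T=0$, so $x=0$ by Lemma A.2. The same holds in every mode. Thus $L_\mu=\{(\theta_\mu\bar v,\bar v):\bar v\in\bar V_\mu\}$ for a linear surjection $\theta_\mu:\bar V_\mu\to V_\mu$. Since $\bar R_\mu\le R_\mu$,
$$\operatorname{codim}\bar V_\mu\le t_\mu. \tag{A.2}$$

Suppose all $t_\mu$ vanish. Then $\bar R_\mu=R_\mu$, and each $\theta_\mu$ is a nonsingular matrix. We have $A^T=\theta_1\bar A^T$, and similarly for $B$ and $C$. Together with (A.1), this gives (2.4) with $(S,T,U)=(\theta_1^{-T},\theta_2^{-T},\theta_3^{-T})$.

It therefore suffices to prove
$$h_1(t)\le\kappa\bigl(t+N(t_2+t_3)\bigr)\qquad\text{for }1\le t\le t_1. \tag{A.3}$$
By symmetry the corresponding bounds then hold in all modes, and (H) forces $t_1=t_2=t_3=0$.

*Step 2: a formula for $K_1$.* By (A.2), there is an index set $D_2$ with $|D_2|\le t_2$ whose unit vectors span a complement of $\bar V_2$. Let $\bar y_j$ be the projection of $e_j$ onto $\bar V_2$ along this complement, and let $y_j=\theta_2\bar y_j$. The pairs $(y_j,\bar y_j)$ span $L_2$, and they vanish for $j\in D_2$. Define $D_3,\bar z_k,z_k$ in the same way in mode 3.

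For $\bar R_2\times\bar R_3$ matrices $W$, put
$$\alpha(W)=\sum_{j,k}W_{jk}\,g(\cdot,y_j,z_k),\qquad\bar\alpha(W)=\sum_{j,k}W_{jk}\,\bar g(\cdot,\bar y_j,\bar z_k),$$
$$\gamma(W)=\sum_{j,k}W_{jk}\,\bar g(\cdot,e_j,e_k).$$
By maximality, $L_1$ consists of all $(x,\bar x)$ with $x^T\alpha(W)=\bar x^T\bar\alpha(W)$ for every $W$. So $x\in V_1$ if and only if the functional $x^T\alpha$ vanishes on $\ker\bar\alpha$. That is,
$$K_1=\alpha(\ker\bar\alpha). \tag{A.4}$$

*Step 3: a slightly larger space.* Let $\mathcal W$ be the span of the matrices $e_je_k^T$ with $j\in D_2$ or $k\in D_3$. Both $\alpha$ and $\bar\alpha$ vanish on $\mathcal W$. By (a), the space $Z=\gamma(\mathcal W)$ has dimension at most $N(t_2+t_3)$. Since $\bar y_j\bar z_k^T-e_je_k^T\in\mathcal W$, the map $\bar\alpha-\gamma$ takes its values in $Z$.

Let $\mathcal P=\alpha(\ker\gamma)$. We claim that
$$K_1\subseteq\mathcal P,\qquad\dim(\mathcal P/K_1)\le N(t_2+t_3). \tag{A.5}$$
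If $\bar\alpha(W)=0$, then $\gamma(W)\in Z$, so $\gamma(W)=\gamma(W_0)$ for some $W_0\in\mathcal W$. Hence $\alpha(W)=\alpha(W-W_0)\in\mathcal P$, which proves the inclusion. Next, $\bar\alpha$ maps $\ker\gamma$ into $Z$. So $\ker\gamma\cap\ker\bar\alpha$ has codimension at most $\dim Z$ in $\ker\gamma$. By (A.4), $\alpha$ maps this intersection into $K_1$, which proves the inequality.

*Step 4: dependencies on few columns.* Fix $1\le t\le t_1$, and put $s=t+N(t_2+t_3)$. By (c), $\ker\gamma$ is spanned by matrices $W$ with at most $\ell$ nonzero entries. Their images $\alpha(W)$ span $\mathcal P$. Choose $\dim(\mathcal P/K_1)+t$ linearly independent images of this kind. By (A.5), there are at most $s$ of them, and their span $\mathcal P'$ meets $K_1$ in dimension at least $t$.

Let $\mathcal J$ be the set of nonzero rows of the chosen matrices $W$, so that $|\mathcal J|\le\ell s$. Then $\mathcal P'$ lies in the sum of the column spaces of $g(\cdot,y_j,\cdot)$, $j\in\mathcal J$. Take generic scalars $\lambda_j$, and put
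$$y=\sum_{j\in\mathcal J}\lambda_jy_j,\qquad\bar y=\sum_{j\in\mathcal J}\lambda_j\bar y_j,\qquad Y=g(\cdot,y,\cdot).$$
The matrix $Y$ is nonzero at every position where some $g(\cdot,y_j,\cdot)$, $j\in\mathcal J$, is nonzero. So $\mathcal P'$ is supported on the nonzero rows of $Y$, and the corresponding columns of $A$ have nullity at least $t$.

The vector $\bar y$ is supported on $\mathcal J\cup D_2$. By (a), $\bar g(\cdot,\bar y,\cdot)$ has rank at most $N(\ell s+t_2)$. By (A.1) and the surjectivity of $\theta_1$ and $\theta_3$, the same bound holds for the bilinear form $Y$ restricted to $V_1\times V_3$. Now $V_1$ contains the row space of $A$, and $V_3$ has codimension $t_3$. Therefore
$$\operatorname{rank}(AY)\le N(\ell s+t_2)+t_3.$$
Lemma A.1(ii) gives
$$h_1(t)\le\Delta(N\ell s+Nt_2+t_3+t)\le\Delta(N\ell+1)s=\kappa s.$$
This is (A.3). □

*Proof of Theorem 2.4.* We use only two consequences of (H). First, every alternative comes from a symmetry, by Theorem 2.5 with $\bar{\mathcal G}=\mathcal G$. Second, $k_1\ge\kappa$, by (2.2) for the triple $(1,0,0)$.

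The first fact shows that (ii) implies (i). For the converse, let $(S,T,U)$ be a symmetry. By (i), $AS=AP$ with $P$ monomial. Every mode-1 fiber $f$ has $w(f)\le\Delta$, so Lemma A.3 gives
$$w((S-P)f)\le\Delta(N+1)\le k_1.$$
As $(S-P)f\in\ker A$, this vector is zero. The fibers span $\mathbb F^{R_1}$, so $S=P$.

For (iii) we use [5, Theorem 5.2]. It shows that two $r$-tuples $(X_j)$ and $(Y_j)$ of $p\times p'$ matrices satisfy $TX_jU^T=Y_j$ for some nonsingular $T,U$ and all $j$ if and only if
$$\operatorname{rank}\sum_jX_j\otimes Z_j=\operatorname{rank}\sum_jY_j\otimes Z_j$$
for all $rp'\times p'$ matrices $Z_j$. A nonsingular triple $(S,T,U)$ is a symmetry exactly when $TM(S^Te_j)U^T=M(e_j)$ for all $j$. So the bases satisfying (2.3) are exactly the bases $d_j=S^Te_j$ arising from symmetries. Hence (ii) and (iii) are equivalent.

Finally, let one $Z_j$ have a single nonzero entry and let the others vanish. Then (2.3) reads $\operatorname{rank}M(d_j)=N_j$. So (2.1) implies (iii). □

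## Appendix B: Proof of Theorem 2.6

Let $(\bar A,\bar B,\bar C)$ be an alternative. Write $\nu=\nu_1$, $E(d)=BM(d)C^T$, and $\bar E(d)=\bar BM(d)\bar C^T$. Then $E(A^Tu)=\bar E(\bar A^Tu)$ for all $u$. We write $\operatorname{col}$ for the column space. Every statement below about $B$ and columns has a counterpart for $C$ and rows.

*Step 1: slice combinations of low rank.* If $\operatorname{rank}E(d)\le m$, then $M(d)$ has at most $\Delta m$ nonzero rows and columns, by (iii) and Lemma A.1(i). By (ii), we then have
$$\operatorname{rank}M(d)=\operatorname{rank}E(d),\qquad\operatorname{col}E(d)=B\operatorname{col}M(d). \tag{B.1}$$
In particular, $E(d)=0$ implies $d=0$. So $\bar A^Tu\mapsto A^Tu$ is a well-defined linear surjection $\theta$ between the row spaces, and $\bar A$ has nullity at most $\nu$.

Choose an index set $D$, with $|D|\le\nu$, whose unit vectors span a complement of the row space of $\bar A$. Let $\bar x_j$ be the projection of $e_j$ onto that row space along the complement, and let $x_j=\theta\bar x_j$. Then
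$$E(x_j)=\bar E(\bar x_j)\in\bar E(e_j)+\operatorname{span}\{\bar E(e_i):i\in D\}. \tag{B.2}$$

Put $\mathcal U_j=\operatorname{col}M(x_j)$, $\mathcal U(\mathcal J)=\sum_{j\in\mathcal J}\mathcal U_j$, and $\zeta=5\Delta^2N^4\nu$. Suppose $|\mathcal J|\le\ell(\zeta+1)$. For a generic combination $x$ of the $x_j$, $j\in\mathcal J$, we have $\operatorname{rank}E(x)\le N(|\mathcal J|+\nu)\le m$. By (B.1), Lemma A.1(i), and (ii),
$$\mathcal U(\mathcal J)\text{ is supported on at most }\Delta N(|\mathcal J|+\nu)\text{ coordinates, and }B\text{ is injective on it.} \tag{B.3}$$

For a subspace $Z\subseteq\mathbb F^J$ with $\dim Z\le\zeta$, and for $1\le r\le\ell$, define
$$Q(Z,r)=\sum_{|\mathcal J|\le r}\{v\in\mathcal U(\mathcal J):Bv\in Z\}.$$
Any $\dim Z+1$ vectors taken from the summands lie in a single space to which (B.3) applies. Since $B$ maps them into $Z$, they are dependent. Choosing a basis from the summands gives
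$$Q(Z,r)\subseteq\mathcal U(\mathcal J_0)\quad\text{for some }\mathcal J_0\text{ with }|\mathcal J_0|\le r\dim Z. \tag{B.4}$$

*Step 2: most slices keep their rank.* Let $Z_2$ and $Z_3$ be the sums of the column spaces and of the row spaces of $\bar E(e_i)$, $i\in D$. Both have dimension at most $N\nu$. Let $P_2,P_3$ be matrices with kernels $Z_2,Z_3$. By (B.2),
$$\rho_j:=\operatorname{rank}(P_2\bar E(e_j)P_3^T)=\operatorname{rank}(P_2E(x_j)P_3^T)\le N_j.$$
Call $j$ *regular* if $\rho_j=N_j$. No $j\in D$ is regular.

By (B.3) and (B.4), $Q(Z_2,1)$ is supported on a set $\Sigma_2$ of at most $2\Delta N^2\nu$ coordinates. Define $\Sigma_3$ likewise. The kernel of $P_2B$ on $\mathcal U_j$ lies in $Q(Z_2,1)$. So, on $\mathcal U_j$, deletion of the coordinates $\Sigma_2$ factors through $P_2B$. The same holds for rows. Hence $M(x_j)$ has rank at most $\rho_j$ after rows $\Sigma_2$ and columns $\Sigma_3$ are deleted.

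By (b), at most $4\Delta^2N^2\nu$ slices $M(e_i)$ have a nonzero row in $\Sigma_2$ or a nonzero column in $\Sigma_3$. For every other $i$, assumption (i) shows that $(x_j)_i\ne0$ implies $\rho_j\ge N_i$.

The matrix $[x_1\ \cdots\ x_{R_1}]$ has rank $R_1-\nu$. So it has $R_1-\nu$ nonzero entries in distinct rows and distinct columns. Summing $\rho_j\ge N_i$ over these entries, with the exceptional $i$ omitted, gives
$$\sum_j(N_j-\rho_j)\le N(\nu+4\Delta^2N^2\nu)\le5\Delta^2N^3\nu.$$
This also bounds the number of irregular indices.

Let $j$ be regular. By (B.2), $E(x_j)P_3^T=\bar E(e_j)P_3^T$. This matrix has rank $N_j$, so its columns span $\bar B\operatorname{col}M(e_j)$. It follows that $\bar B\operatorname{col}M(e_j)\subseteq B\,\mathcal U_j$.

Let $Z$ be the sum of the spaces $\bar B\operatorname{col}M(e_j)$ over the irregular $j$. Then $\dim Z\le\zeta$, and
$$\bar B\operatorname{col}M(e_j)\subseteq Z+B\,\mathcal U_j\qquad\text{for all }j. \tag{B.5}$$

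*Step 3: construction of $T$ and $U$.* By (B.3) and (B.4), $B$ maps $Q(Z,\ell)$ injectively into $Z$. Choose a linear map $\sigma:Z\to\mathbb F^{R_2}$ with $\sigma Bv=v$ on $Q(Z,\ell)$. For $|\mathcal J|\le\ell$, this map agrees on $Z\cap B\,\mathcal U(\mathcal J)$ with the inverse of $B$ restricted to $\mathcal U(\mathcal J)$. So it extends to a linear map $\sigma_{\mathcal J}$ on $\mathbb F^J$ with $\sigma_{\mathcal J}Bv=v$ on $\mathcal U(\mathcal J)$. Write $\sigma_j=\sigma_{\{j\}}$. For $j\in\mathcal J$, the maps $\sigma_j$ and $\sigma_{\mathcal J}$ agree on $Z+B\,\mathcal U_j$.

The mode-2 fibers are the columns of the slices $M(e_j)$. To a column $f$ of $M(e_j)$, assign the vector $\sigma_j\bar Bf$. By (B.5), on any $\ell$ or fewer fibers this assignment coincides with a single linear map $\sigma_{\mathcal J}\bar B$. By (c), it therefore respects all linear relations among the fibers, and it defines an $R_2\times R_2$ matrix $T$.

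All indices in $D$ are irregular, so $TM(\bar x_j)=\sigma_j\bar BM(\bar x_j)$. Construct $\tau_j$ and $U$ in the same way from $C$. Then
$$TM(\bar x_j)U^T=\sigma_j\bar E(\bar x_j)\tau_j^T=\sigma_jE(x_j)\tau_j^T=M(x_j). \tag{B.6}$$

*Step 4: conclusion.* The $\bar x_j$ span the row space of $\bar A$, so (B.6) says that
$$(\bar A,T,U)\cdot\mathcal G=(A,I,I)\cdot\mathcal G.$$
Since $k_1\ge\kappa$, the triple $(A,I,I)$ satisfies (H1). By Theorem 2.5, $\bar A=AS$ and $(S,T,U)$ is a symmetry.

It remains to show that $\bar B=BT$ and $\bar C=CU$. By (B.6) and (B.1), the matrices $M(\bar x_j)$, $M(x_j)$, and $E(x_j)=\bar BM(\bar x_j)\bar C^T$ have equal rank. Hence
$$\bar B\operatorname{col}M(\bar x_j)=\operatorname{col}E(x_j)=B\,\mathcal U_j.$$
On this space $B\sigma_j$ is the identity. So $BT$ and $\bar B$ agree on $\operatorname{col}M(\bar x_j)=T^{-1}\mathcal U_j$. The spaces $\mathcal U_j$ span $\mathbb F^{R_2}$, by Lemma A.2 applied to $(A,I,I)$ in mode 2. Thus $\bar B=BT$, and likewise $\bar C=CU$.

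Every alternative therefore comes from a symmetry, and $k_1\ge\kappa$ by assumption. These are the two facts used in the proof of Theorem 2.4, so its conclusions hold. □

## References

[1] A. L. F. de Almeida, G. Favier, and J. C. M. Mota, *A constrained factor decomposition with application to MIMO antenna systems*, IEEE Trans. Signal Process., 56 (2008), pp. 2429–2442.

[2] R. Bro, R. A. Harshman, N. D. Sidiropoulos, and M. E. Lundy, *Modeling multi-way data with linearly dependent loadings*, J. Chemometrics, 23 (2009), pp. 324–340.

[3] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[4] H. Derksen, *Kruskal's uniqueness inequality is sharp*, Linear Algebra Appl., 438 (2013), pp. 708–712.

[5] H. Derksen, I. Klep, V. Makam, and J. Volčič, *Ranks of linear matrix pencils separate simultaneous similarity orbits*, Adv. Math., 415 (2023); arXiv:2109.09418.

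[6] I. Domanov and L. De Lathauwer, *On the uniqueness of the canonical polyadic decomposition of third-order tensors—Part I: Basic results and uniqueness of one factor matrix*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 855–875.

[7] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[8] J. Edmonds, *Lehman's switching game and a theorem of Tutte and Nash-Williams*, J. Res. Nat. Bur. Standards Sect. B, 69B (1965), pp. 73–77.

[9] X. Guo, S. Miron, D. Brie, and A. Stegeman, *Uni-mode and partial uniqueness conditions for Candecomp/Parafac of three-way arrays with linearly dependent loadings*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 111–129.

[10] J. B. Kruskal, *Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra Appl., 18 (1977), pp. 95–138.

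[11] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum Math. Sigma, 11 (2023), e27.

[12] S. Sivan, *Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization*, arXiv:2609.13693, 2026.

[13] A. Stegeman and A. L. F. de Almeida, *Uniqueness conditions for constrained three-way factor decompositions with linearly dependent loadings*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 1469–1490.

[14] A. Stegeman and T. T. T. Lam, *Improved uniqueness conditions for canonical tensor decompositions with linearly dependent loadings*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1250–1271.

[15] A. Taveira Blomenhofer and B. Lovitz, *Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions*, arXiv:2608.21562, 2026.

[16] V. K. Wei, *Generalized Hamming weights for linear codes*, IEEE Trans. Inform. Theory, 37 (1991), pp. 1412–1418.
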